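\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[numbers,square,sort&compress]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\spe}{\operatorname{spec}_{\mathrm{ess}}}

\title{An exact criterion for geometric ergodicity of\\ high-acceptance Metropolis--Hastings algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for geometric ergodicity of a Metropolis--Hastings algorithm whose acceptance rate tends to one at infinity. No rate is required, and the condition involves only the proposal density $q$: the integral operator with kernel $\sqrt{q(x,y)q(y,x)}$ must have norm less than one outside some ball. This follows from a sharp inequality valid at every acceptance rate. We then show that the Metropolised chain inherits a failure of geometric ergodicity from its proposal if the proposal is reversible for a $\sigma$-finite measure, or if the acceptance probability has a bounded negative moment of any order. No subpolynomial moment suffices. When a small rejection rate persists in the tails we obtain bounds of optimal order. These results strengthen and correct a theorem of Liu, Zhou and Livingstone. Finally we evaluate the criterion for position-dependent Langevin proposals.
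\end{abstract}

\section{Introduction}

A Metropolis--Hastings algorithm involves two Markov chains. One is generated by the proposal kernel $Q$, and is usually the easier to understand. The other, with kernel $P$, is obtained by rejecting some of the proposed moves so that a target distribution $\pi$ becomes invariant. Whether $P$ converges geometrically fast is decided in the tails of $\pi$. If rejections there become almost certain then it does not \cite{RT96}. If they become rare, it is reasonable to hope that the question can be answered by looking at $Q$ alone.

Liu, Zhou and Livingstone \cite{LZL} recently investigated this hope. They showed by example that $P$ can be geometrically ergodic although $Q$ is not and the acceptance rate tends to one. Their main theorem excludes such behaviour by asking that rejections be negligible when weighted by \emph{every} $\pi$-integrable Lyapunov function. This leaves two questions. If geometric ergodicity of $Q$ does not govern $P$ when the acceptance rate tends to one, what does? And how much must really be assumed for the two chains to behave alike? The weighted condition is far from an answer to the second question: we will see that the Gaussian random walk Metropolis violates it for every target.

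Other earlier work treats special proposals or the opposite implication. Jarner and Tweedie \cite{JT} give necessary conditions on the tails of $\pi$ for chains of random walk type. Kim and Rao \cite{KR} consider proposals that are reversible for a probability measure. They compare the two spectral gaps when the importance weight is bounded above and below, and give conditions, including a vanishing rejection rate, under which a gap passes from $Q$ to $P$ when it is only bounded above. Atchad\'e and Perron \cite{AP} study the spectrum of $P$ when its accepted part is compact, and Herv\'e and Ledoux \cite{HL} bound its essential spectral radius from above for finite range proposals on $\R$. Perturbation theory gives stability under changes that are small in $L^2(\pi)$ operator norm \cite{NR}, but not under changes that are merely small in total variation \cite{RRS}, which is all that a high acceptance rate provides.

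We answer both questions in Section \ref{sec:main}, under the regularity assumption of \cite{LZL}. We attach to $Q$ a number $\gamma_Q\in[0,1]$ that measures how far $Q$ is from detailed balance at infinity and does not involve $\pi$. Theorem \ref{thm:criterion} shows that if the acceptance rate tends to one, then $P$ is geometrically ergodic exactly when $\gamma_Q>0$. It also identifies the whole essential spectrum of $P$. Theorem \ref{thm:inherit} returns to the hypothesis of \cite{LZL} that $Q$ is not geometrically ergodic. For reversible proposals the weighted condition can be replaced by convergence of the acceptance rate to one. For general proposals it is enough to add one bounded negative moment of the acceptance probability, and a counterexample shows that this is the exact threshold. Both theorems are quantitative, and remain informative when the acceptance rate does not tend to one.

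In Section \ref{sec:examples} we compute with two families of proposals. Random walks with drift show that our inequalities are sharp. For slowly varying position-dependent Langevin proposals on $\R^d$ the criterion reduces to a lower bound on the preconditioned gradient of $\log\pi$.

\section{Metropolis--Hastings \& the gap at infinity}
\label{sec:main}

Let $\pi$ be a distribution on $\R^d$ and let $Q(x,dy)=q(x,y)dy$, with $q$ jointly measurable. We work throughout under Assumption 2.1 of \cite{LZL}, which is the following.

\begin{assumption}\label{ass:reg}
\begin{itemize}
\item[(i)] The density $\pi(x)$ is upper semicontinuous, and both $\pi$ and $1/\pi$ are locally bounded.
\item[(ii)] The function $q$ is lower semicontinuous in each argument, and for some $\delta_q>0$ it is positive whenever $\|x-y\|\le\delta_q$.
\end{itemize}
\end{assumption}

The density of accepted moves is
\[
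a(x,y):=\min\left\{q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\right\},
\]
and the acceptance probability is $\alpha:=a/q$, with $\alpha:=0$ where $q=0$. Put $A(x,dy):=a(x,y)dy$ and
\[
\rho(x):=\int(1-\alpha(x,y))Q(x,dy),\qquad \eta(x):=\int\Big(1-\sqrt{\alpha(x,y)}\Big)^2Q(x,dy).
\]
The Metropolis--Hastings kernel is $P(x,dy)=A(x,dy)+\rho(x)\delta_x(dy)$. We write $\rho_\infty$ and $\eta_\infty$ for the upper limits of $\rho$ and $\eta$ as $\|x\|\to\infty$. Then $\eta_\infty\le\rho_\infty$, and the acceptance rate tends to one precisely when $\rho_\infty=0$.

We call a kernel $K$ \emph{geometrically ergodic} if it has an invariant distribution $\mu$ and there are $C<\infty$, $\lambda<1$ and a Lebesgue-a.e.\ finite $V\ge1$ with $\mu(V)<\infty$ such that
\begin{equation}\label{eq:ge}
\sup_{|f|\le V}|K^nf(x)-\mu(f)|\le CV(x)\lambda^n
\end{equation}
for all $n\ge 1$ whenever $V(x)<\infty$. In \cite{LZL} the function $V$ is required to be finite everywhere. The two conventions agree for $P$ if $\rho_\infty<1$ and $\sup_yq(y,x)<\infty$ for each $x$ (Lemma \ref{lem:everywhere}). We use two standard facts about an irreducible and aperiodic $K$.
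\begin{itemize}
\item[(F1)] $K$ is geometrically ergodic if and only if $KV\le\lambda V+b\I_E$ for some $\lambda<1$, $b<\infty$, small set $E$ and a.e.\ finite $V\ge1$. Any such $V$ is $\mu$-integrable and can be used in \eqref{eq:ge}, possibly with a different $\lambda$ \cite[Theorem 15.0.1]{MT}.
\item[(F2)] If $K$ is reversible for a distribution $\mu$, then it is geometrically ergodic if and only if $\operatorname{Gap}(K)>0$. Here $\operatorname{Gap}(K)$ is one minus the norm of $K$ on the mean-zero functions in $L^2(\mu)$ (see \cite{RR} and \cite[Proposition 1.2]{KM}).
\end{itemize}

Let $B_R$ be the closed ball of radius $R$ about the origin, and let $\chi_R$ denote the indicator of its complement and also multiplication by this indicator. The \emph{gap at infinity} of $P$ is
\[
\gamma_P:=\lim_{R\to\infty}\inf\big\{\langle f,(I-P)f\rangle_\pi:\ \pi(f^2)=1,\ f=0\text{ on }B_R\big\}.
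\]
This definition cannot be applied to $Q$, which may have no invariant measure. Instead, let $S$ be the self-adjoint operator on $L^2(dx)$ with kernel
\[
s(x,y):=\sqrt{q(x,y)q(y,x)}.
\]
It is a contraction by Lemma \ref{lem:schur}, and we set
\[
\gamma_Q:=\lim_{R\to\infty}\inf\big\{\langle g,(I-S)g\rangle:\ \|g\|_2=1,\ g=0\text{ on }B_R\big\}.
\]
Since $P$ and $S$ are self-adjoint and preserve positivity,
\[
1-\gamma_P=\lim_{R\to\infty}\|\chi_RP\chi_R\|_{L^2(\pi)},\qquad 1-\gamma_Q=\lim_{R\to\infty}\|\chi_RS\chi_R\|_{L^2(dx)}.
\]
On finite spaces the geometric mean $s$ is familiar as the discriminant matrix of Szegedy \cite{Sz} and as one of the reversiblizations in \cite{CW}. Locating the essential spectrum through functions supported far away goes back to Persson \cite{Pe}. The following preparatory result combines that idea with a compactness argument similar to the one in \cite{HL}.

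\begin{proposition}\label{prop:basic}
Under Assumption \ref{ass:reg} both $P$ and $Q$ are Lebesgue-irreducible and aperiodic, and compact sets are small for both. Moreover
\begin{itemize}
\item[(i)] $\operatorname{Gap}(P)\le\gamma_P$, and $P$ is geometrically ergodic if and only if $\gamma_P>0$.
\item[(ii)] If $Q$ is geometrically ergodic then $\gamma_Q>0$. The converse holds if $Q$ is reversible for a probability measure.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Our first main result says that the target can move the gap at infinity only by an amount controlled by the rejections that it causes.

\begin{theorem}\label{thm:criterion}
Under Assumption \ref{ass:reg},
\begin{equation}\label{eq:main}
\big|\sqrt{\gamma_P}-\sqrt{\gamma_Q}\big|\le\sqrt{\eta_\infty}.
\end{equation}
If $\rho_\infty=0$, then $\gamma_P=\gamma_Q$ and
\[
P\text{ is geometrically ergodic}\iff\gamma_Q>0.
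\]
In that case the essential spectrum of $P$ on $L^2(\pi)$ is the union of the essential spectrum of $S$ and the essential range of $\rho$.
\end{theorem}

\begin{proof}
For $g\in L^2(dx)$ and a sub-Markov density $k$, define an element of $L^2(dx\,dy)$ by
\[
D_kg(x,y):=2^{-1/2}\Big(g(x)\sqrt{k(x,y)}-g(y)\sqrt{k(y,x)}\Big).
\]
Expanding the square gives $\|D_qg\|_2^2=\langle g,(I-S)g\rangle$. If $g=\sqrt\pi f$, the symmetry of $\pi(x)a(x,y)$ gives
\begin{equation}\label{eq:dirichlet}
\|D_ag\|_2^2=\frac12\iint\pi(x)a(x,y)(f(x)-f(y))^2dx\,dy=\langle f,(I-P)f\rangle_\pi.
\end{equation}
Now $D_qg-D_ag=2^{-1/2}(w(x,y)-w(y,x))$, where
\[
w(x,y):=g(x)\sqrt{q(x,y)}\Big(1-\sqrt{\alpha(x,y)}\Big).
\]
If $q(x,y)q(y,x)>0$ then one of $\alpha(x,y)$ and $\alpha(y,x)$ equals one. Hence $w(x,y)w(y,x)=0$ for all $x,y$, and
\[
\|D_qg-D_ag\|_2^2=\|w\|_2^2=\int\eta(x)g(x)^2dx.
\]
For a unit vector $g$ that vanishes on $B_R$, the triangle inequality therefore yields
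\[
\big|\|D_ag\|_2-\|D_qg\|_2\big|\le\sup_{\|x\|>R}\sqrt{\eta(x)}.
\]
Taking infima over $g$ and letting $R\to\infty$ proves \eqref{eq:main}. The equivalence follows from Proposition \ref{prop:basic}(i).

For the last claim, the unitary map $f\mapsto\sqrt\pi f$ carries $P$ to $T:=\widetilde A+\rho$, where $\widetilde A$ has kernel $\sqrt{a(x,y)a(y,x)}$ and $\rho$ acts by multiplication. The kernel of $S-\widetilde A$ lies between $0$ and
\[
s(x,y)\Big(1-\sqrt{\alpha(x,y)}\Big)+s(x,y)\Big(1-\sqrt{\alpha(y,x)}\Big).
\]
By Lemma \ref{lem:schur}, $\|\chi_R(S-\widetilde A)\chi_R\|\le2\sup_{\|x\|>R}\sqrt{\eta(x)}\to0$. Lemma \ref{lem:compact} then shows that $S-\widetilde A$ is compact. It also shows that $\rho S$ is compact, because $\rho$ vanishes at infinity. Modulo compact operators, $T$ is thus the sum of two self-adjoint elements $S$ and $\rho$ whose product is zero. It follows that $\spe(T)$ and $\spe(S)\cup\spe(\rho)$ agree except possibly at $0$. The set $\spe(\rho)$ is the essential range of $\rho$, and it contains $0$. By \eqref{eq:block} in Appendix \ref{app:main}, the closed set $\spe(T)$ contains the essential range of $\rho$ on every $B_R$, so it contains $0$ as well.
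\end{proof}

\begin{remark}\label{rem:tv}
If $g\ge0$ and $\nu(dx)=g(x)^2dx$ is a distribution, then $\|D_qg\|_2^2$ is the squared Hellinger distance between $\nu(dx)Q(x,dy)$ and its time reversal. So $\gamma_Q=0$ means that $Q$ satisfies detailed balance to arbitrary accuracy for distributions lying arbitrarily far out. This is a precise form of the description of diffusive behaviour in the introduction of \cite{LZL}. Unlike geometric ergodicity, it is insensitive to rare moves. For two proposal densities,
\[
\|D_qg-D_{q'}g\|_2^2\le2\iint g(x)^2|q(x,y)-q'(x,y)|\,dy\,dx,
\]
so $\gamma_Q=\gamma_{Q'}$ whenever $\|Q(x,\cdot)-Q'(x,\cdot)\|_{TV}\to0$ as $\|x\|\to\infty$. This accounts for the counterexample in \cite[Proposition 2.5]{LZL}, where $Q$ is such a perturbation of a geometrically ergodic autoregression.
\end{remark}

We now ask when it is enough to know that $Q$ is not geometrically ergodic. Theorem 2.2 of \cite{LZL} asserts that $P$ then fails to be geometrically ergodic, provided that
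\begin{equation}\label{eq:lzl}
\lim_{\|x\|\to\infty}\int\frac{V(y)}{V(x)}(1-\alpha(x,y))Q(x,dy)=0\quad\text{for every }V:\R^d\to[1,\infty)\text{ with }\pi(V)<\infty.
\end{equation}
Our second main result needs this limit only for $V\equiv1$, and bounds the gap when even that limit fails.

\begin{theorem}\label{thm:inherit}
Let Assumption \ref{ass:reg} hold and suppose that $Q$ is not geometrically ergodic.
\begin{itemize}
\item[(i)] If $Q$ is reversible for a non-zero $\sigma$-finite measure, then $\gamma_P\le\eta_\infty\le\rho_\infty$.
\item[(ii)] If $Q$ is a bounded operator on $L^p(\pi)$ for some $p\in[1,\infty)$, with norm at most $N$, then
\[
\gamma_P\le2p\,\rho_\infty\log\frac{eN}{\rho_\infty},
\]
where the right-hand side is $0$ when $\rho_\infty=0$.
\item[(iii)] The hypothesis of (ii) holds with $p=1+1/\delta$ and $N=M^{1/(1+\delta)}$ if, for some $\delta>0$,
\begin{equation}\label{eq:moment}
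M:=\sup_x\int\alpha(x,y)^{-\delta}Q(x,dy)<\infty.
\end{equation}
\end{itemize}
In each case, if the acceptance rate tends to one then $P$ is not geometrically ergodic.
\end{theorem}

\begin{proof}
(i) Let $Q$ be $m$-reversible. If $m$ is finite then $\gamma_Q=0$ by Proposition \ref{prop:basic}(ii), and \eqref{eq:main} gives the claim.

Suppose that $m$ is infinite. Since $m=mQ$ and $Q$ is Lebesgue-irreducible, $m$ has a density with $0<m(x)<\infty$ a.e. It is also finite on balls. Indeed $Q^n(x,\cdot)\ge\nu$ on $B_R$ for some $n$ and some non-zero measure $\nu$, so $m(B_R)\nu(E)\le m(E)$, and we may choose $E$ with $\nu(E)>0$ and $m(E)<\infty$.

Put $h:=\pi/m$, so that $a(x,y)=q(x,y)\min\{1,h(y)/h(x)\}$ a.e. For $c>0$ let $f_c:=\max(h,c)^{-1/2}$. By \eqref{eq:dirichlet} and symmetry,
\[
\langle f_c,(I-P)f_c\rangle_\pi=\iint_{h(y)<h(x)}m(x)q(x,y)\,h(y)\big(f_c(y)-f_c(x)\big)^2dx\,dy.
\]
The integrand vanishes if $h(x)\le c$. If $h(x)>c$, then $m(x)=\pi(x)f_c(x)^2$ and $0\le f_c(y)-f_c(x)\le h(y)^{-1/2}-h(x)^{-1/2}$, so that $h(y)(f_c(y)-f_c(x))^2\le(1-\sqrt{\alpha(x,y)})^2$. Since $\pi f_c^2\le m$, we obtain
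\[
\langle f_c,(I-P)f_c\rangle_\pi\le\pi(\eta f_c^2)\le m(B_R)+\pi(f_c^2)\sup_{\|x\|>R}\eta(x).
\]
As $c\downarrow0$ we have $\pi f_c^2\uparrow m$. Hence $\pi(f_c^2)\to\infty$, while $\pi(f_c^2\I_{B_R})\le m(B_R)$. After normalisation in $L^2(\pi)$, the difference between $f_c$ and $\chi_Rf_c$ therefore tends to zero. So the infimum in the definition of $\gamma_P$ is at most $\sup_{\|x\|>R}\eta(x)$, and we let $R\to\infty$.

(ii) Suppose that the bound fails. We will construct a drift function for $Q$. Since $N\ge1$ and $\gamma_P\le1$, we have $\rho_\infty<1$. By continuity we can choose $t\in(\rho_\infty,1)$, and then $R$, such that $\rho\le t$ outside $B_R$ and
\[
\gamma:=1-\|\chi_RP\chi_R\|_{L^2(\pi)}>2pt\ell,\qquad\text{where }\ell:=\log(eN/t)\ge1.
\]
Put $r:=2p\ell\ge2$, and in this part of the proof write $\|\cdot\|_r$ for the operator norm on $L^r(\pi)$. If $G$ is a kernel with $0\le G\le Q$ and $G1\le\tau$, then H\"older's inequality gives $|Gf|^{r/p}\le\tau^{r/p-1}Q(|f|^{r/p})$. Raising this to the power $p$ and integrating,
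\begin{equation}\label{eq:interp}
\|G\|_r\le\tau^{1-p/r}N^{p/r}.
\end{equation}
In particular $Q$ is bounded on $L^r(\pi)$, and the rejected moves satisfy
\[
\|\chi_R(Q-A)\|_r\le t(N/t)^{1/(2\ell)}\le\sqrt e\,t.
\]
For the accepted moves, Jensen's inequality gives $|\chi_RA\chi_Rf|^{r/2}\le\chi_RP\chi_R(|f|^{r/2})$, and so
\[
\|\chi_RA\chi_R\|_r\le(1-\gamma)^{2/r}\le1-2\gamma/r<1-2t.
\]
Adding the two bounds shows that $\|\chi_RQ\chi_R\|_r<1$. Since $(\chi_RQ)^n=(\chi_RQ\chi_R)^{n-1}\chi_RQ$, there is an $n$ with
\begin{equation}\label{eq:killed}
\|(\chi_RQ)^n\|_r<1.
\end{equation}

It remains to handle moves that start in $B_R$. For $c>0$ let
\[
G_c(x,dy):=\chi_R(x)Q(x,dy)+\I_{B_R}(x)\big(q(x,y)-c\pi(y)\big)_+dy.
\]
By Lemma \ref{lem:compact} and \eqref{eq:interp}, $\|G_c-\chi_RQ\|_r\to0$ as $c\to\infty$. Fix $c$ with $\|G_c^n\|_r<1$, and choose $\lambda<1$ larger than the spectral radius of $G_c$. Then
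\[
V:=\sum_{j\ge0}\lambda^{-j}G_c^j1
\]
belongs to $L^r(\pi)$, and satisfies $V\ge1$ and $G_cV\le\lambda V$ everywhere. Consequently
\[
QV\le G_cV+c\,\pi(V)\I_{B_R}\le\lambda V+c\,\pi(V)\I_{B_R}.
\]
By (F1), $Q$ is geometrically ergodic, which is a contradiction.

(iii) The exponent conjugate to $p$ is $1+\delta$, and $(1+\delta)/p=\delta$. Applying H\"older's inequality to $\alpha^{-1/p}\cdot\alpha^{1/p}|f|$ gives $|Qf|\le M^{1/(1+\delta)}(A|f|^p)^{1/p}$. The claim follows because $\pi A\le\pi$.

The final assertion is now a consequence of Proposition \ref{prop:basic}(i).
\end{proof}

\begin{remark}
When $\rho_\infty=0$, geometric ergodicity always passes from $Q$ to $P$, by Proposition \ref{prop:basic}(ii) and Theorem \ref{thm:criterion}. This direction is the easy one (compare \cite[Lemma 3]{KR}). So if $\rho_\infty=0$ and $Q$ is reversible, is bounded on some $L^p(\pi)$ with $p<\infty$, or satisfies \eqref{eq:moment}, then $P$ is geometrically ergodic if and only if $Q$ is.
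\end{remark}

\begin{remark}\label{rem:tail}
Call $V$ a \emph{tail drift function} for $Q$ if $V\ge1$ is a.e.\ finite and $QV\le\lambda V$ outside some ball, with $\lambda<1$. If $Q$ has no such function, then the bound in (ii) holds as soon as $\chi_{R_0}Q$ has $L^p(\pi)$ norm at most $N$ for some $R_0$ and $N\ge1$. Indeed, with $R\ge R_0$ the proof of \eqref{eq:killed} uses \eqref{eq:interp} only for $G\le\chi_{R_0}Q$. Then $\sum_j\lambda^{-j}(\chi_RQ)^j1$ is a tail drift function for $\lambda$ close to one.
\end{remark}

To compare these statements with \cite{LZL}, we determine what \eqref{eq:lzl} amounts to.

\begin{proposition}\label{prop:lzl}
Under Assumption \ref{ass:reg}, condition \eqref{eq:lzl} holds if and only if $\rho_\infty=0$ and there are $C,R_0<\infty$ such that
\begin{equation}\label{eq:pointwise}
q(x,y)-a(x,y)\le C\pi(y)\quad\text{for all }\|x\|>R_0\text{ and a.e. }y.
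\end{equation}
For the Gaussian random walk Metropolis it fails for every $\pi$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Thus \eqref{eq:lzl} asks the rejected part of $\chi_{R_0}Q$ to map $L^1(\pi)$ into $L^\infty$. In Remark \ref{rem:tail} it need only map $L^p(\pi)$ into itself, for one finite $p$ that may be as large as we like. The proof in \cite{LZL} uses its hypothesis on $Q$ only through the absence of a tail drift function, so up to null sets Remark \ref{rem:tail} contains what is proved there. In addition, Theorem \ref{thm:inherit}(i) covers every symmetric proposal.

The next result shows that \eqref{eq:moment} cannot be relaxed to any weaker moment.

\begin{proposition}\label{prop:counter}
Let $\psi:[1,\infty)\to[1,\infty)$ be non-decreasing, with $\liminf_{t\to\infty}\log\psi(t)/\log t=0$. Then there are $\pi$ and $Q$ on $\R$ satisfying Assumption \ref{ass:reg}, with $q$ bounded, $\rho_\infty=0$ and
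\[
\sup_x\int\psi\big(1/\alpha(x,y)\big)Q(x,dy)<\infty,
\]
such that $P$ is geometrically ergodic and $Q$ is not. One can arrange in addition either that (a) $Q$ has no tail drift function, or that (b) condition \eqref{eq:lzl} holds.
\end{proposition}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Hence a bounded $\psi$-moment of $1/\alpha$ guarantees inheritance exactly when $\psi$ grows at least like a positive power. In the example, $Q$ occasionally makes an outward jump whose length has no exponential moment, and it takes a time proportional to that length to return. The reciprocal of the acceptance probability is at most exponential in the length, so a subpolynomial $\psi$ does not detect these jumps.

Version (b) shows that Theorem 2.2 of \cite{LZL} needs a correction, under either convention for geometric ergodicity. There the long jumps start only from a compact set, where \eqref{eq:lzl} cannot see them. The step that fails is the deduction that a proposal which is not geometrically ergodic has no tail drift function. One must either assume the latter directly, as in Remark \ref{rem:tail}, or control $Q$ on compact sets, as in Theorem \ref{thm:inherit}.

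\section{Random walk \& Langevin proposals}
\label{sec:examples}

When $Q$ is locally close to a translation-invariant kernel, $S$ is locally close to a convolution and $\gamma_Q$ can be calculated. We do this first in a model where the approximation is exact, and then for a class of algorithms used in practice.

\subsection{Random walks with drift}

Let $\pi(x)=e^{-|x|}/2$ on $\R$. Let $k$ be a bounded, lower semicontinuous probability density that has bounded support and is positive near $0$. Set
\begin{equation}\label{eq:rw}
q(x,y):=\omega(x)k(y-x)+(1-\omega(x))k(x-y),
\end{equation}
where $\omega:\R\to[0,1]$ is continuous, equal to $0$ on $(-\infty,-1]$ and equal to $1$ on $[1,\infty)$. Far from the origin the outward increment has density $k$, and Assumption \ref{ass:reg} holds.

\begin{proposition}\label{prop:sharp}
Among the proposals \eqref{eq:rw}:
\begin{itemize}
\item[(i)] For each $\theta\ge0$ there is one with $\gamma_P>0$, $\gamma_Q=\theta^2\gamma_P$ and equality in \eqref{eq:main}. For $\theta=0$ it is symmetric and not geometrically ergodic, and $\gamma_P=\eta_\infty$.
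\item[(ii)] For each $\varepsilon\in(0,1/e)$ there is one that is not geometrically ergodic, has norm at most $4e$ on $L^1(\pi)$, and has $\rho_\infty=\varepsilon$. For these, $\gamma_P\sim\frac1{24}\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

So \eqref{eq:main} is attained at every finite value of the ratio $\gamma_Q/\gamma_P$, the bound $\gamma_P\le\eta_\infty$ of Theorem \ref{thm:inherit}(i) is attained, and the logarithm in Theorem \ref{thm:inherit}(ii) cannot be removed. For $\theta=0$, the value of $1-\gamma_P$ is the tail term in the upper bound of \cite[Corollary 1]{HL}.

\subsection{Position-dependent Langevin proposals}

Langevin proposals with a position-dependent covariance are studied in \cite{RS,GC,Xi}. We consider those whose coefficients change little over the length of a single step.

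\begin{assumption}\label{ass:lang}
The density $\pi$ is positive and $C^1$ on $\R^d$, and $Q(x,\cdot)=N\big(x+\sigma(x)b(x),\sigma(x)\sigma(x)^T\big)$. Here $\sigma$ is a continuous field of invertible matrices and $b$ is continuous and bounded. As $\|x\|\to\infty$ we have $b(x)-\frac12\sigma(x)^T\nabla\log\pi(x)\to0$ and, for every $L<\infty$,
\[
\sup_{\|z\|\le L}\Big(\|\sigma(x)^{-1}\sigma(x+\sigma(x)z)-I\|+\|b(x+\sigma(x)z)-b(x)\|\Big)\to0.
\]
\end{assumption}

\begin{proposition}\label{prop:lang}
Let Assumption \ref{ass:lang} hold and put $\beta:=\liminf_{\|x\|\to\infty}\|\sigma(x)^T\nabla\log\pi(x)\|$. Then $\rho_\infty=0$ and
\[
\gamma_P=\gamma_Q=1-e^{-\beta^2/8}.
\]
In particular $P$ is geometrically ergodic if and only if $\beta>0$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

For constant $\sigma$, the failure of geometric ergodicity when $\nabla\log\pi\to0$ is due to Roberts and Tweedie \cite{RT96b}. Sufficient conditions for position-dependent schemes are given in \cite{RZ}. In Proposition \ref{prop:lang} the covariance may be unbounded or degenerate at infinity, and the drift need not point towards the origin. As an example, write $\langle x\rangle:=(1+\|x\|^2)^{1/2}$ and take $\pi(x)\propto\exp(-\langle x\rangle^\kappa)$ with $\kappa>0$. Let $\sigma(x)=\sqrt h\,\langle x\rangle^\zeta I$ with $\zeta\le1-\kappa$, and $b=\frac12\sigma^T\nabla\log\pi$. Steps have length $o(\|x\|)$ and $b$ is bounded, and Assumption \ref{ass:lang} holds. The chain is geometrically ergodic only at $\zeta=1-\kappa$, where $\gamma_P=1-e^{-\kappa^2h/8}$ for every $h>0$ and in every dimension.

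\section{Discussion}

When the acceptance rate tends to one, the proposal does decide whether the Metropolised chain is geometrically ergodic. The deciding property is its distance from detailed balance at infinity. In particular, two targets that are both accepted at a rate tending to one under the same proposal give chains with the same gap at infinity. Geometric ergodicity of the proposal is a more fragile property, since it can be destroyed by moves that are almost never accepted. Reversibility, or a negative moment of the acceptance probability, rules this out.

Our results concern the tails. The number $\gamma_P$ determines whether the spectral gap is positive and bounds it from above, but the gap may be much smaller, for instance when $\pi$ is multimodal. We have also not addressed subgeometric rates when $\gamma_Q=0$. The comparison of Dirichlet forms in the proof of Theorem \ref{thm:criterion} holds for each function separately, and may be of use for that problem.

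\appendix

\section{Proofs of Section \ref{sec:main}}
\label{app:main}

We begin with a form of the Schur test and a compactness lemma.

\begin{lemma}\label{lem:schur}
Let $u,v\ge0$ satisfy $\int u(x,y)dy\le c_u$ and $\int v(x,y)dy\le c_v$ for a.e.\ $x$. An integral operator whose kernel is bounded in modulus by $\sqrt{u(x,y)v(y,x)}$ has norm at most $\sqrt{c_uc_v}$ on $L^2(dx)$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\iint|f(x)|\sqrt{u(x,y)}\;|g(y)|\sqrt{v(y,x)}\,dx\,dy\le\sqrt{c_uc_v}\,\|f\|_2\|g\|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compact}
Under Assumption \ref{ass:reg}, for every $R$,
\[
\tau_c:=\sup_{x\in B_R}\int\big(q(x,y)-c\pi(y)\big)_+dy\to0\quad\text{as }c\to\infty.
\]
Moreover $S-\chi_RS\chi_R$ and $\widetilde A-\chi_R\widetilde A\chi_R$ are compact on $L^2(dx)$.
\end{lemma}

\begin{proof}
The integral equals $1-\int\min\{q(x,y),c\pi(y)\}dy$. It is upper semicontinuous in $x$ by Fatou's lemma, and it decreases to $0$ as $c\to\infty$. Dini's theorem for upper semicontinuous functions gives $\tau_c\to0$.

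The kernel $\I_{B_R}(x)\sqrt{\min\{q(x,y),c\pi(y)\}q(y,x)}$ is Hilbert--Schmidt, since its square has integral at most $c$. It differs from $\I_{B_R}(x)s(x,y)$ by at most $\I_{B_R}(x)\sqrt{(q(x,y)-c\pi(y))_+q(y,x)}$. By Lemma \ref{lem:schur} the difference has operator norm at most $\sqrt{\tau_c}$. Hence $\I_{B_R}S$ is compact, and so are its adjoint $S\I_{B_R}$ and $S-\chi_RS\chi_R=\I_{B_R}S+\chi_RS\I_{B_R}$. Since $a\le q$, the same argument applies to $\widetilde A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
\textit{Irreducibility and small sets:} We follow \cite[Proposition 2.1(i)]{LZL}, using only that $P\ge A$ and $Q\ge A$. As $a(x,y)>0$ for $\|x-y\|\le\delta_q$, induction shows that $A^n(x,\cdot)$ has a positive density on the open ball of radius $n\delta_q$ about $x$. So every set of positive Lebesgue measure is charged by $A^n(x,\cdot)$ for all large $n$, which gives irreducibility and aperiodicity. The function $a(\cdot,y)$ is lower semicontinuous, and by Fatou's lemma so is $A(\cdot,E)$ for every Borel set $E$. Thus $P$ and $Q$ are $T$-chains, and compact sets are small by \cite[Theorems 5.5.7 and 6.2.5]{MT}. We also see that $\rho$ is upper semicontinuous and everywhere less than one, so that
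\begin{equation}\label{eq:rholoc}
\sup_{B_R}\rho<1\quad\text{for every }R.
\end{equation}

(i) Let $\Pi f:=\pi(f)$. Then $\|P-\Pi\|\ge\|\chi_RP\chi_R\|-\pi(B_R^c)$ on $L^2(\pi)$. Letting $R\to\infty$ gives $\operatorname{Gap}(P)\le\gamma_P$, so by (F2) geometric ergodicity implies $\gamma_P>0$.

For the converse, recall that $P$ is unitarily equivalent to $T=\widetilde A+\rho$. By Lemma \ref{lem:compact},
\begin{equation}\label{eq:block}
T=\I_{B_R}\rho+\chi_RT\chi_R+\text{a compact operator},
\end{equation}
and the first two terms act on orthogonal subspaces. If $\gamma_P>0$, then for large $R$ both have norm less than one, by \eqref{eq:rholoc}. The essential spectral radius of $P$ is then less than one. Hence $\operatorname{Gap}(P)>0$ unless $Pf=\pm f$ for some non-zero $f$ with $\pi(f)=0$. Such an $f$ would satisfy $\iint\pi(x)a(x,y)(f(x)\mp f(y))^2dx\,dy=0$, so $f(x)=\pm f(y)$ for a.e.\ pair with $\|x-y\|\le\delta_q$. Then $f$ is a.e.\ constant on every ball of radius $\delta_q/2$, hence a.e.\ constant, hence zero. So $\operatorname{Gap}(P)>0$ and (F2) applies.

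(ii) Suppose that \eqref{eq:ge} holds for $Q$, and write $Q_R:=\chi_RQ\chi_R$. Choose $n$ with $C\lambda^n\le1/4$ and $R$ with $\mu(\chi_RV)\le1/4$. Then
\begin{equation}\label{eq:half}
Q_R^nV\le Q^n(\chi_RV)\le V/2.
\end{equation}
Put $\theta:=2^{-1/n}$ and $W:=\sum_{j=0}^{n-1}\theta^{-j}Q_R^jV$. By \eqref{eq:ge} we have $1\le W<\infty$ a.e., and by \eqref{eq:half} we have $Q_RW\le\theta W$. Apply Lemma \ref{lem:schur} with
\[
u(x,y)=v(x,y)=\chi_R(x)q(x,y)\chi_R(y)W(y)/W(x).
\]
This gives $\|\chi_RS\chi_R\|\le\theta$, so $\gamma_Q>0$.

Conversely, suppose that $Q$ is reversible for a distribution $m$. Invariance and irreducibility show that $m$ has an a.e.\ positive density, and $f\mapsto\sqrt mf$ carries $Q$ on $L^2(m)$ to $S$. If $\gamma_Q>0$, then $S$ has essential spectral radius less than one by Lemma \ref{lem:compact}. Mean-zero eigenfunctions with eigenvalue $\pm1$ are excluded as in (i), and (F2) completes the proof.
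\end{proof}

\begin{lemma}\label{lem:everywhere}
Let Assumption \ref{ass:reg} hold, with $\rho_\infty<1$ and $\sup_yq(y,x)<\infty$ for each $x$. If $P$ is geometrically ergodic, then \eqref{eq:ge} holds with an everywhere finite $V$.
\end{lemma}

\begin{proof}
Take $V$ and $\lambda$ from (F1). By \eqref{eq:rholoc} we have $\bar\rho:=\sup\rho<1$, and we may increase $\lambda$ so that $\bar\rho<\lambda<1$. For every $x$,
\[
AV(x)\le\pi(V)\sup_yq(y,x)/\pi(x)<\infty.
\]
On the null set where $V$ is infinite, replace it by $\max\{1,AV/(\lambda-\bar\rho)\}$. This leaves $AV$ unchanged, so the drift inequality for $PV=AV+\rho V$ holds at every point. Now apply (F1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lzl}]
Suppose that $\rho_\infty=0$ and \eqref{eq:pointwise} holds. For $\|x\|>R_0$ and any $L$, the integral in \eqref{eq:lzl} is at most $L\rho(x)+C\pi(V\I_{\{V>L\}})$. Let $\|x\|\to\infty$ and then $L\to\infty$.

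Conversely, \eqref{eq:lzl} with $V\equiv1$ gives $\rho_\infty=0$. If \eqref{eq:pointwise} fails for all $C$ and $R_0$, then there are $x_n$ with $\|x_n\|\to\infty$ such that
\[
E_n:=\{y:q(x_n,y)-a(x_n,y)>4^n\pi(y)\}
\]
has positive measure. Let $V:=1+\sum_{n\ge1}2^{-n}\I_{E_n}/\pi(E_n)$, which is $\pi$-integrable. Reset $V$ to $1$ on the null set consisting of the $x_n$ and the points where it is infinite. At $x_n$ the integral in \eqref{eq:lzl} is then at least $2^n$, so \eqref{eq:lzl} fails.

For the Gaussian random walk, $q$ is symmetric and bounded below on $\|x-y\|<1$. Dividing \eqref{eq:pointwise} by $q(x,y)\pi(y)$ gives $1/\pi(y)\le1/\pi(x)+C'$ for $\|x\|>R_0$ and a.e.\ $y$ with $\|x-y\|<1$. Since $1/\pi$ is lower semicontinuous, this holds for all such $y$. Iterating along rays gives $1/\pi(y)\le C''(1+\|y\|)$, which contradicts the integrability of $\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
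\textit{Construction:} Define
\[
q_0(x,y):=\frac1{Z(x)}\exp\Big(\frac{|x|-|y|}2-|x-y|\Big),\qquad\pi(x)\propto Z(x)e^{-|x|},
\]
where $Z(x)$ normalises $q_0(x,\cdot)$. The corresponding kernel $Q_0$ is $\pi$-reversible. The function $Z$ is continuous, takes values in $[4/3,4]$, and tends to $\int e^{-z/2-|z|}dz=8/3$ as $|x|\to\infty$. In particular
\begin{equation}\label{eq:q0}
\tfrac14e^{-3|x-y|/2}\le q_0(x,y)\le\tfrac34e^{-|x-y|/2}.
\end{equation}
By the hypothesis on $\psi$ we can choose $L_i\ge i^2$, for $i\ge1$, with $L_{i+1}\ge L_i+1$ and
\[
\psi\big(8e^{3(L_i+1)/2}\big)\le e^{L_i/(4i)}.
\]
Let $k:=c\sum_ie^{-L_i/i}\I_{(L_i,L_i+1)}$, with $c$ chosen to make $k$ a probability density. Note that $k\le1$. Let $w:\R\to[0,1/2]$ be continuous, not identically zero, and vanishing at infinity. Set
\[
q(x,y):=(1-w(x))q_0(x,y)+w(x)k(y-x).
\]
Then $q\le1$ and Assumption \ref{ass:reg} holds.

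\textit{Acceptance:} Reversibility of $Q_0$ gives
\begin{equation}\label{eq:alow}
a(x,y)\ge\big(1-\max\{w(x),w(y)\}\big)q_0(x,y).
\end{equation}
Thus $\rho\le w+Q_0w$, which vanishes at infinity by \eqref{eq:q0} and dominated convergence. Also $a\ge q_0/2$. So $\alpha(x,y)\ge1/2$ if $k(y-x)=0$, while $1/\alpha(x,y)\le8e^{3(L_i+1)/2}$ if $y-x\in(L_i,L_i+1)$. Therefore, uniformly in $x$,
\[
\int\psi(1/\alpha(x,y))Q(x,dy)\le\psi(2)+\sum_ie^{L_i/(4i)}\big(e^{-L_i/2}+ce^{-L_i/i}\big)<\infty.
\]

\textit{The kernel $P$:} We have $\sqrt{q_0(x,y)q_0(y,x)}=e^{-|x-y|}/\sqrt{Z(x)Z(y)}$. Lemma \ref{lem:schur} gives $1-\gamma_{Q_0}\le2/(8/3)=3/4$. By Remark \ref{rem:tv}, $\gamma_Q=\gamma_{Q_0}\ge1/4$. So $P$ is geometrically ergodic by Theorem \ref{thm:criterion}, with an everywhere finite $V$ by Lemma \ref{lem:everywhere}.

\textit{The kernel $Q$:} We claim that if $V\ge1$ satisfies $Q_R^nV\le V/2$ for some $n$ and $R$, then $QV(x)=\infty$ wherever $w(x)>0$. By \eqref{eq:q0}, the negative part of an increment of the $Q$-chain has conditional mean at most $\frac34\int_0^\infty ze^{-z/2}dz=3$. Start the chain at $y>R$ and let $j:=\lfloor(y-R)/(6n)\rfloor$. By Markov's inequality it stays in $(R,\infty)$ for $jn$ steps with probability at least $1/2$. Hence
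\[
\tfrac12\le Q_R^{jn}1(y)\le2^{-j}V(y),
\]
and so $V(y)\ge c_1e^{c_2y}$ for $y>R$, with $c_1,c_2>0$. The claim follows because $\int e^{c_2z}k(z)dz=\infty$.

If $Q$ were geometrically ergodic, then \eqref{eq:half} and the claim would give $QV=\infty$ on a non-empty open set. This contradicts \eqref{eq:ge} with $n=1$.

For (a), take $w>0$ everywhere. A tail drift function would satisfy $Q_R^nV\le V/2$ for suitable $n$ and $R$. It would then have $QV\equiv\infty$, which is impossible. For (b), take $w$ with compact support. For $x$ outside the support, \eqref{eq:alow} gives $q(x,y)-a(x,y)\le w(y)\le C\pi(y)$, and Proposition \ref{prop:lzl} yields \eqref{eq:lzl}.
\end{proof}

\section{Proofs of Section \ref{sec:examples}}
\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For large $R$ no move joins the two half-lines outside $B_R$, and they are mirror images of one another. For $x>R$ we have $q(x,x+z)=k(z)$ and
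\[
a(x,x+z)=k_a(z):=\min\{k(z),e^{-z}k(-z)\}.
\]
Convolution with a non-negative integrable function, compressed to a half-line, has $L^2$ norm equal to the integral of that function. (Young's inequality gives one bound, and indicators of long intervals give the other.) Thus $\gamma_Q=1-\int\sqrt{k(z)k(-z)}\,dz$ and $\gamma_P=\int k_a(z)dz-\int\sqrt{k_a(z)k_a(-z)}\,dz$. Equivalently,
\[
\gamma_Q=\int_0^\infty\Big(\sqrt{k(-z)}-\sqrt{k(z)}\Big)^2dz,\qquad\gamma_P=\int_0^\infty\Big(\sqrt{k_a(-z)}-\sqrt{k_a(z)}\Big)^2dz.
\]
Also $\eta_\infty=\int_\R(\sqrt k-\sqrt{k_a})^2dz$ and $\rho_\infty=\int_\R(k-k_a)dz$.

(i) Let $k$ vanish outside $(-1,1)$. For $z\in[0,1)$ write $v=e^{-z/2}$ and set
\[
\Big(\sqrt{k(-z)},\sqrt{k(z)}\Big):=
\begin{cases}
c\,\big(1,\ 1-\theta(1-v)\big),&\theta\le1,\\
c\,\big(v+\theta(1-v),\ v\big),&\theta>1,
\end{cases}
\]
with $c$ a normalising constant. In both cases $\sqrt{k_a(-z)}=c$, $\sqrt{k_a(z)}=cv$ and $\sqrt{k(-z)}-\sqrt{k(z)}=\theta c(1-v)$. The difference $\sqrt k-\sqrt{k_a}$ equals $|1-\theta|c(1-v)$ at one of $\pm z$ and vanishes at the other. Hence $\gamma_P>0$, $\gamma_Q=\theta^2\gamma_P$ and $\eta_\infty=(1-\theta)^2\gamma_P$, which is equality in \eqref{eq:main}. For $\theta=0$ the density $k$ is uniform, so $q$ is symmetric, and $Q$ is not geometrically ergodic by Proposition \ref{prop:basic}(ii).

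(ii) Put $L:=\log(1/\varepsilon)>1$ and $h:=\sqrt{\varepsilon L}<1$. Take
\[
k:=(1-\varepsilon)k_0+\varepsilon\I_{(L,L+1)},\qquad k_0(z):=\frac{e^{-z/2}}{4\sinh(h/2)}\I_{(-h,h)}(z).
\]
Then $k_a=(1-\varepsilon)k_0$. So $\rho_\infty=\varepsilon$ and
\[
\gamma_P=(1-\varepsilon)\Big(1-\frac{h/2}{\sinh(h/2)}\Big)\sim\frac{h^2}{24}=\frac{\varepsilon\log(1/\varepsilon)}{24}.
\]
The norm of $Q$ on $L^1(\pi)$ is at most
\[
\sup_y\int\frac{\pi(x)}{\pi(y)}q(x,y)dx\le2\int e^{|z|}k(z)dz\le2\big(e^h+\varepsilon e^{L+1}\big)\le4e.
\]
The mean of $k_0$ is $-\int_0^hz\sinh(z/2)dz/(2\sinh(h/2))\ge-h^2/4$. The mean of $k$ is therefore at least $\varepsilon L-h^2/4>0$. By the strong law of large numbers, the $Q$-chain started from any sufficiently large $x$ tends to $+\infty$ with positive probability. Hence $Q$ is not geometrically ergodic.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lang}]
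Assumption \ref{ass:reg} holds because $\pi$ and $q$ are positive and continuous. Fix $L$ and let $E(x):=x+\sigma(x)B_L$. These sets leave every compact set as $\|x\|\to\infty$. Otherwise there would be $x_n$ with $\|x_n\|\to\infty$ and a bounded sequence $y_n\in E(x_n)$. Since $\sigma(x_n)^{-1}\sigma(y_n)\to I$, the matrices $\sigma(x_n)$ would be bounded, and so would $x_n-y_n$, a contradiction. Because $b$ is bounded, we also have $\tau_L:=\sup_xQ(x,E(x)^c)\to0$ as $L\to\infty$.

Let $\phi$ be the standard Normal density on $\R^d$, and write $y=x+\sigma(x)z$ and $y'=x+\sigma(x)z'$. Below, $o(1)$ refers to $\|x\|\to\infty$ and is uniform in $z,z'\in B_L$. By Assumption \ref{ass:lang},
\begin{align}
|\det\sigma(x)|\,q(y,y')&=|\det(\sigma(y)^{-1}\sigma(x))|\,\phi\big(\sigma(y)^{-1}\sigma(x)(z'-z)-b(y)\big)\nonumber\\
&=\phi\big(z'-z-b(x)\big)(1+o(1)).\label{eq:qloc}
\end{align}
Consequently
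\begin{equation}\label{eq:sloc}
|\det\sigma(x)|\,s(y,y')=e^{-\|b(x)\|^2/2}\phi(z'-z)(1+o(1)).
\end{equation}

\textit{Acceptance:} With $y_t:=x+t\sigma(x)z$,
\[
\log\frac{\pi(y)}{\pi(x)}=\int_0^1\big(\sigma(y_t)^{-1}\sigma(x)z\big)\cdot\big(\sigma(y_t)^T\nabla\log\pi(y_t)\big)dt=2z\cdot b(x)+o(1).
\]
By \eqref{eq:qloc}, $\log(q(y,x)/q(x,y))=-2z\cdot b(x)+o(1)$. Thus $\alpha(x,y)\to1$ uniformly over $y\in E(x)$. It follows that $\rho_\infty\le\tau_L$ for every $L$, so $\rho_\infty=0$.

\textit{Lower bound on $\gamma_Q$:} Let $F:=\{(x,y):y\in E(x),\ x\in E(y)\}$. By Lemma \ref{lem:schur}, the kernel $s\I_{F^c}$ has operator norm at most $2\sqrt{\tau_L}$. The kernel $s\I_F$ is symmetric, and by \eqref{eq:sloc} its integral over $y$ is at most $e^{-\|b(x)\|^2/2}(1+o(1))$. Apply Lemma \ref{lem:schur} with $u=v=\chi_R(x)s(x,y)\I_F(x,y)\chi_R(y)$. As $\liminf\|b(x)\|=\beta/2$, this gives $1-\gamma_Q\le e^{-\beta^2/8}+2\sqrt{\tau_L}$. Now let $L\to\infty$.

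\textit{Upper bound on $\gamma_Q$:} Choose $x_n$ with $\|x_n\|\to\infty$ and $\|b(x_n)\|\to\beta/2$. Let $g_n$ be the indicator of $E(x_n)$, normalised in $L^2(dx)$. For each $R$ it vanishes on $B_R$ once $n$ is large. By \eqref{eq:sloc},
\[
1-\gamma_Q\ge\lim_{n\to\infty}\langle g_n,Sg_n\rangle=\frac{e^{-\beta^2/8}}{\operatorname{vol}(B_L)}\int_{B_L}\int_{B_L}\phi(z'-z)\,dz\,dz'.
\]
The right-hand side tends to $e^{-\beta^2/8}$ as $L\to\infty$. Hence $\gamma_Q=1-e^{-\beta^2/8}$, and Theorem \ref{thm:criterion} gives the remaining claims.
\end{proof}

\end{document}
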